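\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TRC}{TRC}
\DeclareMathOperator{\dist}{dist}
\def\sa{\sin\angle}

\title{\bf Certified Spatial-Sign Principal Component Analysis: A Sharp Sample Size Threshold under a Fixed Relative Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for sparse principal component analysis take the sparsity of the leading eigenvector on trust. This article determines how many observations are needed to check the answer from the data. Call a confidence set for the leading eigenvector \emph{honest} if it keeps its level for every elliptical distribution, with no condition on sparsity, eigengaps or moments. Suppose the $d\times d$ scatter matrix has eigenvalues $\lambda_1>\lambda_2\ge\cdots$, a fixed relative eigengap, and an $s$-sparse leading eigenvector with $s\log(ed/s)=o(n)$. Put $n_*=\sum_{j\ge2}\lambda_j^2/(\lambda_1-\lambda_j)^2$. If $\liminf n/n_*>1$, a polynomial-time spatial-sign procedure, honest for all large $n$, shrinks to the eigenvector. If $\limsup n/n_*<1$ and the data are Gaussian or a Gaussian scale mixture, every honest set contains a direction orthogonal to the eigenvector with probability bounded away from zero. Both statements hold matrix by matrix, with no spiked model and no limit on $d/n$. The same threshold governs testing for sparsity. The sparse estimate is a truncated power iteration started at an ordinary leading eigenvector, and it does not need $n\gtrsim s^2$.

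\medskip
{\it Keywords}: Elliptical distribution; Honest confidence set; Phase transition; Sparse principal component analysis; Spatial sign.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a random vector by its directions of largest variation. When the dimension $d$ is comparable to the sample size $n$ or larger, the leading sample eigenvector can be inconsistent (Johnstone and Lu, 2009). The usual remedy is to assume that the leading population eigenvector has only $s$ nonzero entries.

Under that assumption and a fixed relative eigengap, a sample size of order $s\log(ed/s)$ suffices for estimation (Vu and Lei, 2012; see also Birnbaum et al., 2013). Polynomial-time guarantees for general covariance matrices ask for $n\gtrsim s^2$, up to logarithms. This includes Fantope projection (Vu et al., 2013) and the restarted truncated power method (Kumar et al., 2026). Wang, Berthet and Samworth (2016) gave evidence that this cost is unavoidable in the worst case.

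For heavy-tailed elliptical data, the covariance matrix can be replaced by the spatial-sign covariance matrix or the multivariate Kendall's tau matrix (Marden, 1999; Han and Liu, 2018). Zhao, Wang and Feng (2024) developed spatial-sign PCA (SPCA) and its sparse version in high dimensions. Two features of their study motivate this one. In their stock data, the tuning rule selects a fully dense first component, so sparsity cannot be taken for granted. Also, their implementation starts the truncated power method of Yuan and Zhang (2013) at the ordinary leading eigenvector. This works well in their experiments, but their initialization theory covers only a Fantope start. We ask when the data can confirm that a sparse direction really is the first principal component, and when the simple start is justified. One number settles the first question and gives a sufficient condition for the second.

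Existing inference for eigenvectors assumes the structure that we want to check. Koltchinskii and Lounici (2017) and Naumov, Spokoiny and Ulyanov (2019) need an effective rank much smaller than $n$. Bao et al.\ (2022) and, for elliptical data, Wang, Yang and Han (2026) work in spiked models. Jankov\'a and van de Geer (2021) assume sparsity. We require validity for every scatter matrix $\Sigma$, and we ask at which matrices a valid set can be small. The answer is given by
\begin{equation}\label{nstar}
n_*=n_*(\Sigma)=\sum_{j\ge2}\Big(\frac{\lambda_j}{\lambda_1-\lambda_j}\Big)^2 .
\end{equation}

Firstly, we construct an error bound for any candidate direction. For large $n$ it is valid for every elliptical law with unknown location. Under a fixed relative eigengap, it confirms an accurate candidate once $n$ exceeds $n_*$ by any fixed factor greater than one. Secondly, for Gaussian scale mixtures, we show that no valid procedure does so with probability tending to one when $n$ is below $n_*$ by a fixed factor. This holds even for a procedure designed for the true $\Sigma$. Thirdly, in the sparse setting with $s\log(ed/s)=o(n)$, we show that above the threshold an accurate candidate is produced by truncated power iteration from an ordinary eigenvector of suitably centered signs. So in this setting, outside the critical window $n\sim n_*$, unlimited computation gives no advantage in deciding whether sparse PCA can be certified.

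The condition $n>n_*$ is familiar from random matrix theory. For proportional $n$ and $d$ it is the condition for a spike to produce an outlying sample eigenvalue (Baik, Ben Arous and P\'ech\'e, 2005; Bai and Yao, 2012). For white noise, a weaker spike of unknown direction cannot be reliably detected (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). Yata and Aoshima (2013) showed that the sum of squared noise eigenvalues controls the estimation of spikes when $d\gg n$. Our eigenvalue bound uses the secular equation as in Benaych-Georges and Nadakuditi (2011), and it resembles the spike estimator of Bai and Ding (2012). Our lower bound uses the truncated second moment method, as in Perry et al.\ (2018). Estimating a squared residual on held-out data follows Robins and van der Vaart (2006) and Nickl and van de Geer (2013). The new points are validity over all scatter matrices and radial laws, and a lower bound with the same constant at each individual spectrum.

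Section 2 treats an arbitrary candidate and gives the lower bounds. Section 3 treats the sparse setting, and Section 4 concludes. Appendix A records a finite-sample bound for Gaussian data. Appendix B contains the proofs of the theorems.

{\it Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{\max}$ the largest absolute entry. For a symmetric matrix $E$, $\lambda_j(E)$ is its $j$th largest eigenvalue and $u_j(E)$ a corresponding unit eigenvector. The argument is dropped when $E=\Sigma$. We write $\|E\|_{2,k}$ for the largest spectral norm of a principal submatrix of order at most $k$. The vector $\TRC_k(x)$ keeps the $k$ entries of $x$ of largest magnitude and sets the others to zero, and $\|x\|_{(k)}=\|\TRC_k(x)\|$. For unit vectors, $\sa(v,w)=\{1-(v^Tw)^2\}^{1/2}$, which is a metric on lines. Finally, $T=\tr\Sigma$, and $r=T/\lambda_1$ is the effective rank.

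\section{Certified SPCA: Nonsparse Setting}

Let $X_1,\dots,X_n$ be independent copies of the elliptical vector
$$X=\mu+\xi AV .$$
Here $V$ is uniform on the unit sphere of $\mathbb R^q$, $\xi>0$ is independent of $V$, and $\Sigma=AA^T$ has rank $q\ge2$. The location $\mu$ and the law of $\xi$ are unknown, and no moments are assumed. A random set of unit vectors is \emph{honest} at level $\alpha\in(0,1)$ if, under every such law, it contains all leading unit eigenvectors of $\Sigma$ with probability at least $1-\alpha$.

Let $W\sim N(0,\Sigma)$ and $U=W/\|W\|$. The spatial-sign covariance matrix $S=EUU^T$ has the same eigenvectors as $\Sigma$, in the same order. The spatial sign of $X_1-X_2$ has the law of $U$, because $\xi_1V_1-\xi_2V_2$ is spherical and almost surely nonzero.

For a unit vector $w$, put $P=I-ww^T$, $\theta=w^TSw$ and $b=PSw=(S-\theta I)w$. Expanding $w$ in the eigenbasis gives the classical residual bound
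\begin{equation}\label{res}
\sa(w,u_1)\le\frac{\|b\|}{\theta-\lambda_2(S)}\qquad\text{whenever }\theta>\lambda_2(S).
\end{equation}
The main task is therefore to find a valid and tight upper bound for $\lambda_2(S)$.

Fix $\pi\in(0,1/2]$ and set
$$M=\lfloor\pi n/6\rfloor,\qquad n_1=n-6M,\qquad N=n_1-3,\qquad \delta=(\log n)^{-1/5}.$$
Pair the last $6M$ observations and take the spatial signs of the differences. This gives independent copies $U_i,U_i',U_i''$ of $U$, for $i\le M$. Let $\hat S=M^{-1}\sum_iU_i''(U_i'')^T$.

Pairing the whole sample would lose a factor of two in the threshold, so the first $n_1$ observations are treated differently. Let $X_a,X_{a'}$ be the closest pair among them. For the other $N+1$ indices define
\begin{equation}\label{Y}
\hat\rho_i^2=(X_i-X_a)^T(X_i-X_{a'}),\qquad
\hat\mu=\frac{\sum_i\hat\rho_i^{-2}X_i}{\sum_i\hat\rho_i^{-2}},\qquad
Y_i=\frac{X_i-\hat\mu}{\hat\rho_i}.
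\end{equation}
Here $\hat\rho_i$ estimates $\|X_i-\mu\|$, so $Y_i$ is an approximate spatial sign. Related inverse norm weights appear in Feng, Liu and Ma (2021). Let $h_1\ge\dots\ge h_N$ be the $N$ largest eigenvalues of the Gram matrix $(Y_i^TY_j)$. Put $\hat\Delta=\max_{i\le N}|h_i-1|$ and
\begin{equation}\label{lbar}
\bar\lambda=(1+\delta)\Big\{\sum_{i=2}^N\frac1{h_2-h_i+\delta\hat\Delta}\Big\}^{-1}.
\end{equation}

The following assumptions, with fixed $\gamma,\epsilon\in(0,1)$, are used to show that our sets are small. They are not needed for validity.
\begin{itemize}
\item[(A1)] $\lambda_2\le(1-\gamma)\lambda_1$.
\item[(A2)] $(1-\pi)n\ge(1+\epsilon)n_*$.
\end{itemize}

\begin{theorem}\label{th1}
Suppose $r\ge\frac12\log^2n$. Then $\lambda_2(S)\le\bar\lambda$ with probability $1-o(1)$. If (A1) and (A2) also hold, then $\bar\lambda\le(1-c)\lambda_1(S)$ with probability $1-o(1)$, where $c=c(\gamma,\epsilon)>0$. Both statements are uniform in $d$ and in the elliptical law.
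\end{theorem}

The bound $\bar\lambda$ need not be close to $\lambda_2(S)$. Informally, it estimates the largest population eigenvalue that could be present without pushing a second sample eigenvalue beyond $h_2$.

Now let the candidate $w$ be any unit vector independent of $(U_i,U_i')_{i\le M}$. It may be given in advance or computed from the $Y_i$ and $\hat S$. Define
$$\hat\theta=\frac1M\sum_i(w^TU_i)^2,\qquad
\hat f^2=\frac1M\sum_i(U_i^TPU_i')^2,\qquad
\hat b=\frac1M\sum_i(w^TU_i)PU_i,$$
and define $\hat b'$ like $\hat b$, using the $U_i'$.

\medskip\noindent{\bf Algorithm 1 (Certified SPCA).} Return $\hat{\mathcal C}=\{v:\sa(v,\hat w)\le\hat R\}$, where $\hat w$ and $\hat R$ are chosen as follows.
\begin{enumerate}
\item If $\lambda_1(\hat S)>\log^{-2}n$, take $\hat w=u_1(\hat S)$ and $\hat R=2M^{-1/2}\log n/\{\lambda_1(\hat S)-\lambda_2(\hat S)\}$.
\item Otherwise take $\hat w=w$ and
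$$\hat R=\frac{\{2(\hat b^T\hat b')_++40\hat\theta\hat f/(\alpha M)\}^{1/2}}{\{(1-\delta)\hat\theta-\bar\lambda\}_+}.$$
\end{enumerate}
Set $\hat R=1$ if the formula exceeds one or a required quantity is undefined.

\medskip
Step 1 handles very small effective rank, where ordinary SPCA is already accurate. It contributes the term $\iota_n=n^{-1/2}(\log n)^3\,\mathbb I(r<2\log^2n)$ below.

\begin{theorem}\label{th2}
(i) There is $n_0(\alpha,\pi)$ such that $\hat{\mathcal C}$ is honest at level $\alpha$ for all $n\ge n_0$ and all $d$.

(ii) Assume (A1) and (A2), and let $\beta\in(0,1)$. There are $C$ and $n_0'$, depending only on $(\alpha,\beta,\pi,\gamma,\epsilon)$, such that for $n\ge n_0'$, with probability at least $1-\beta$,
$$\hat R+\sa(\hat w,u_1)\le C\Big\{\sa(w,u_1)+\frac{n_*^{1/4}}{\sqrt n}+\iota_n\Big\}.$$
\end{theorem}

Under (A2) the middle term is at most $n^{-1/4}$, so every consistent candidate is certified. Both $\pi$ and $\epsilon$ may be arbitrarily small. The next theorem shows that neither the threshold nor the order of the middle term can be improved.

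\begin{theorem}\label{th3}
Let $X=\mu+\sigma W$, where $W\sim N(0,\Sigma)$, $\lambda_1>\lambda_2$, and $\sigma>0$ is independent of $W$. Let $\mathcal C$ be any set that is honest at level $\alpha$.

(i) If $n\le(1-\epsilon)n_*$, then $\mathcal C$ contains a vector orthogonal to $u_1$ with probability at least
$$\sqrt{\epsilon/2}\,\Big(1-\alpha-\frac{32}{\epsilon^2n}\Big)_+^2 .$$

(ii) Under (A1), for every $n$, the set $\mathcal C$ contains a vector $v$ with
$$\sin^2\angle(v,u_1)\ge\tfrac14\min\{1,\gamma\sqrt{n_*}/n\}$$
with probability at least $\frac12(1-\alpha-2/n)_+^2$.
\end{theorem}

Theorem \ref{th3} covers normal, multivariate $t$ and contaminated normal data. In part (i), $u_1$ remains an exact eigenvector of each competing matrix, with the same eigenvalue. What the data cannot exclude is a larger eigenvalue in another direction.

For $\Sigma=I+\vartheta u_1u_1^T$ with $1\le\vartheta\le d$, we have $n_*=(d-1)/\vartheta^2$ and $r\asymp d/\vartheta$. Certification is therefore possible in the range $d/\vartheta^2\ll n\ll d/\vartheta$, which methods requiring $r=o(n)$ do not reach.

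\section{Certified SPCA: Sparse Setting}

\subsection{A computationally efficient candidate}

Suppose now that $u_1$ has at most $s$ nonzero entries.

\medskip\noindent{\bf Algorithm 2 (Certified sparse SPCA).} Choose $k\le d$.
\begin{enumerate}
\item Let $v^{(0)}$ be the unit vector proportional to $\TRC_k\{u_1(\sum_iY_iY_i^T)\}$.
\item For $l=1,\dots,\lceil\log^2(nd)\rceil$, let $v^{(l)}$ be the unit vector proportional to $\TRC_k(\hat Sv^{(l-1)})$.
\item Run Algorithm 1 with the last iterate as $w$, or with any fixed unit vector if the iterate is undefined.
\end{enumerate}

The cost is two eigendecompositions of Gram matrices of order at most $n$, plus $O\{n^2d+nd\log^2(nd)\}$ operations. By Theorem \ref{th2}(i), the output is honest for large $n$ whatever $k$ is, and whether or not $u_1$ is sparse.

\begin{theorem}\label{th4}
Assume (A1) and (A2), and let $u_1$ be $s$-sparse. There are $C_1,c_1>0$, depending only on $(\pi,\gamma,\epsilon)$, with the following property. Suppose $k\ge\min(C_1s,d)$ and $k\log(ed/k)\le c_1n$. Then, for $\beta\in(0,1)$ and $n\ge n_0'$, with probability at least $1-\beta$,
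$$\hat R+\sa(\hat w,u_1)\le C\Big\{\sqrt{\frac{\lambda_2}{\lambda_1}\,\frac{k\log(ed/k)}n}+\frac{n_*^{1/4}}{\sqrt n}+\iota_n\Big\}.$$
Here $C$ and $n_0'$ depend only on $(\alpha,\beta,\pi,\gamma,\epsilon)$.
\end{theorem}

The ordinary eigenvector in Step 1 need not be close to $u_1$. The proof shows that its vector of sample scores has a constant correlation with the true scores. One truncation converts this into a constant correlation with $u_1$. In the main simulation model of Zhao, Wang and Feng (2024), the eigenvalues are $5,3,1,\dots,1$. For $d\le300$ this gives $n_*<21$, well below their $n=100$. This is consistent with the success of their simple start, although our theorem uses the centering \eqref{Y} rather than the spatial median.

For $\Sigma=I+\vartheta u_1u_1^T$ with $1\le\vartheta\le d/(4\log^2n)$ and $k\asymp s$, the conditions of Theorem \ref{th4} give
$$\hat R^2=O_P\Big\{\frac{s\log(ed/s)+\sqrt d}{n\vartheta}\Big\}.$$
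The first term is the usual minimax rate of sparse estimation (Vu and Lei, 2012). The second is necessary by Theorem \ref{th3}(ii).

\subsection{The threshold and a test for sparsity}

Let $\dist_s(v)=(1-\|v\|_{(s)}^2)^{1/2}$. This is the smallest sine of the angle between a unit vector $v$ and an $s$-sparse unit vector. Fix $\varrho\in(0,1)$. To establish approximate sparsity from the data, one must reject
$$H_0:\ \text{the law is elliptical and some leading unit eigenvector $v$ has }\dist_s(v)\ge\varrho .$$

\begin{coro}\label{cor}
Consider a sequence of elliptical laws with $n\to\infty$, satisfying (A1), with $u_1$ being $s$-sparse and $s\log(ed/s)=o(n)$. Fix $\alpha\in(0,1)$.

(i) Suppose $\liminf n/n_*>1$. Choose $\pi,\epsilon$ so that (A2) eventually holds, and let $k=\min(\lceil C_1s\rceil,d)$. Then the set of Algorithm 2 is honest for large $n$, and $\sup_{v\in\hat{\mathcal C}}\sa(v,u_1)\to0$ in probability. The test that rejects $H_0$ when $\dist_s(\hat w)+\hat R<\varrho$ has level $\alpha$ for large $n$, and its power tends to one.

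(ii) Suppose $\limsup n/n_*<1$ and the laws are Gaussian scale mixtures. Then every honest set contains a vector orthogonal to $u_1$ with probability bounded away from zero. Every level $\alpha$ test of $H_0$ has power bounded away from one.
\end{coro}

In case (ii), $u_1$ can still be estimated consistently by a method that assumes sparsity. The data cannot reliably confirm that assumption.

\section{Conclusion}

Under a fixed relative eigengap, any fixed multiple of $n_*$ greater than one is, asymptotically, enough observations to certify an accurate candidate for the leading component of elliptical data. For Gaussian scale mixtures, no multiple less than one is enough. If the component is $s$-sparse with $s\log(ed/s)=o(n)$, a polynomial-time procedure finds and certifies it down to this threshold.

We have not treated the critical window $n\sim n_*$, and the radius bounds do not cover vanishing gaps. The results are theoretical. The logarithmic constants in Algorithm 1 were chosen to simplify the proofs, so $n_0$ is very large and practical use would need calibration.

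\appendix
\renewcommand\thesection{\Alph{section}}

\section{Appendix A: A Finite-Sample Bound for Gaussian Data}

Throughout the appendices, a \emph{Gaussian Gram matrix} of order $N$ is $G=(W_i^TW_l)_{i,l\le N}$, with independent $W_i\sim N(0,\Sigma)$. Equivalently, $G=\sum_j\lambda_jz_jz_j^T$ with independent $z_j\sim N(0,I_N)$. Its eigenvalues are $g_1\ge\dots\ge g_N$, and $G_-=G-\lambda_1z_1z_1^T$. The idea behind \eqref{lbar} has a version with no unspecified constants.

\begin{prop}
Let $N\ge2$ and $\Sigma\ne0$. Let $\zeta_i$ be standard normal variables, independent of each other and of $G$, and put
$$p(\ell)=P\Big\{\ell\sum_{i\ge2}\frac{\zeta_i^2}{g_1-g_i}\le1\,\Big|\,G\Big\}.$$
Then $P\{p(\lambda_1)\le\alpha\}\le\alpha$.
\end{prop}

\begin{proof}
Let $f_i=\lambda_i(G_-)$. Almost surely $g_1>f_1$. For $t>f_1$, we have $g_1\le t$ exactly when $\lambda_1z_1^T(tI-G_-)^{-1}z_1\le1$. So, given $G_-$, the eigenvalue $g_1$ has the continuous distribution function $\Phi(t)=P_\zeta\{\lambda_1\sum_i\zeta_i^2/(t-f_i)\le1\}$, and $\Phi(g_1)$ is uniform. Interlacing gives $f_i\ge g_{i+1}$, hence $p(\lambda_1)\ge\Phi(g_1)$.
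\end{proof}

Thus $\sup\{\ell:p(\ell)>\alpha\}$ is an upper confidence bound for $\lambda_1$. Applied to the vectors $PW_i$ for a fixed $w$, it bounds $\lambda_1(P\Sigma P)$, which is at least $\lambda_2$.

\section{Appendix B: Proof of Theorems}

All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $d$ and in the distribution. Constants may depend on $\pi$, and on $\gamma,\epsilon$ where (A1) and (A2) are assumed. Except in the proof of Theorem \ref{th3}, $n$ and $N$ are taken sufficiently large. Put
$$F=\|\Sigma\|_F,\qquad \Delta=N\lambda_1+\sqrt NF,\qquad \eta=(\log n)^{-1/2},\qquad L=k\log(ed/k).$$
Note that $\eta/\delta=o(\delta)$.

\subsection{Some useful lemmas}

We use three standard facts. The first is Lemma 1 of Laurent and Massart (2000). The other two follow from nets and a union bound over supports; see Vershynin (2018), which also contains the Sudakov--Fernique and contraction inequalities used below.
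\begin{itemize}
\item[(F1)] For $y_i\ge0$ and independent standard normal $\zeta_i$, with probability at least $1-2e^{-x}$,
$$-2\|y\|\sqrt x\le\sum_i y_i(\zeta_i^2-1)\le2\|y\|\sqrt x+2x\max_i y_i .$$
\item[(F2)] If a random vector $Z\in\mathbb R^d$ satisfies $Ee^{x^TZ}\le e^{K^2\|x\|^2/2}$ for all $x$, then $E\|Z\|_{(k)}\le CK\sqrt L$.
\item[(F3)] For independent $W_i\sim N(0,\Sigma)$ and $y=(L+x)/M$, with probability at least $1-2e^{-x}$,
$$\Big\|M^{-1}\sum_{i\le M}W_iW_i^T-\Sigma\Big\|_{2,4k}\le C\lambda_1(\sqrt y+y).$$
\end{itemize}

The integral formula in the first proof appears in D\"urre, Tyler and Vogel (2016).

\begin{lemma}\label{sign}
We have $(r+2)^{-1}\le\lambda_1(S)\le r^{-1}$ and $\lambda_1(S)-\lambda_2(S)\ge(\lambda_1-\lambda_2)/(3T)$. If $r\ge40$, then for all $x$,
$$\frac{\Sigma}{T+2\lambda_1}\preceq S\preceq\frac{\Sigma}{T-2\lambda_1},\qquad E(x^TU)^4\le4(x^TSx)^2 .$$
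\end{lemma}

\begin{proof}
Let $\phi(t)=Ee^{-t\|W\|^2}=\prod_j(1+2t\lambda_j)^{-1/2}$. By concavity of the logarithm, $e^{-tT}\le\phi(t)\le(1+2t\lambda_1)^{-r/2}$. Writing $\|W\|^{-2}$ and $\|W\|^{-4}$ as Laplace integrals gives
$$S=\int_0^\infty\Sigma(I+2t\Sigma)^{-1}\phi(t)\,dt,\qquad E(x^TU)^4\le3(x^T\Sigma x)^2\int_0^\infty t\phi(t)\,dt .$$
Using $(1+y)^{-1}\ge e^{-y}$, we get $\lambda_j(S)\ge\lambda_j/(T+2\lambda_j)$ and $\lambda_1(S)-\lambda_2(S)\ge(\lambda_1-\lambda_2)/(T+2\lambda_1+2\lambda_2)$. Also $\lambda_j(S)\ge\lambda_j\lambda_1(S)/\lambda_1$, and summing over $j$ gives $\lambda_1(S)\le1/r$. Finally,
$$\int\phi\le\frac1{\lambda_1(r-2)},\qquad \int t\phi\le\frac1{\lambda_1^2(r-2)(r-4)},$$
and $3(r+2)^2\le4(r-2)(r-4)$ for $r\ge40$.
\end{proof}

\begin{lemma}\label{gram}
With probability $1-O(N^{-3})$, a Gaussian Gram matrix satisfies
$$\|G-TI\|_{\max}\le C(F\sqrt{\log N}+\lambda_1\log N),\qquad \Delta/C\le\|G-TI\|\le C\Delta .$$
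\end{lemma}

\begin{proof}
For a fixed unit vector $y$, $y^TGy-T$ has the law of $\sum_j\lambda_j(\zeta_j^2-1)$. The entrywise bound follows from (F1) and polarization. The spectral upper bound follows from (F1) and a $1/4$-net.

For the lower bound, let $x=3\log N$. Testing with $z_1/\|z_1\|$, which is independent of $G_-$, gives
$$\|G-TI\|\ge N\lambda_1/2-2F\sqrt x .$$
This suffices if $F\le4\lambda_1\sqrt x$. Otherwise, note that $\sum_{i\ge2}G_{1i}^2$ is $W_1^T\Sigma W_1$ times an independent $\chi^2_{N-1}$ variable. By (F1), $W_1^T\Sigma W_1\ge F^2-2\lambda_1F\sqrt x\ge F^2/2$. Hence $\|G-TI\|\ge\sqrt NF/2$, and the last display then gives $\|G-TI\|\ge N\lambda_1/4$.
\end{proof}

The next lemma is the source of validity. It holds for every $\Sigma$.

\begin{lemma}\label{valid}
With probability $1-O(N^{-3})$, for $j\in\{1,2\}$ and all $t>g_j$,
\begin{equation}\label{key}
\lambda_j\Big\{\sum_{i=4}^N\frac1{t-g_i}-\frac{C\sqrt{N\log N}}{t-g_j}\Big\}\le1 .
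\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and condition on $G'=\sum_{l>j}\lambda_lz_lz_l^T$. Its eigenvalues satisfy $g_{i+2}\le g_i'\le g_i$. Work in the orthogonal complement of $u_1(G')$. Let $G''$ be the restriction of $G'$ to this space. Let $Z$ be the $(N-1)\times j$ standard Gaussian matrix formed by the projections of $z_1,\dots,z_j$. For $t>g_2'$ put
$$R(t)=(tI-G'')^{-1},\qquad \psi(t)=\tr R(t)-C\sqrt{N\log N}\,\|R(t)\| .$$
For $t>g_j$, the braces in \eqref{key} are at most $\psi(t)$.

The set $\{t>g_2':\lambda_j\psi(t)\ge1\}$ depends only on $G'$. If it is empty, we are done. Otherwise it has a largest element $t_*$, since $\psi$ is continuous and vanishes at infinity. It remains to show that $g_j\ge t_*$.

By (F1) and polarization, with probability $1-O(N^{-3})$,
$$K:=Z^TR(t_*)Z\succeq\psi(t_*)I\succeq\lambda_j^{-1}I .$$
The vectors $y=R(t_*)Zx$, $x\in\mathbb R^j$, then form a $j$-dimensional space. On this space,
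$$y^T(G-t_*I)y\ge y^T(G''+\lambda_jZZ^T-t_*I)y=x^T(\lambda_jK^2-K)x\ge0 .$$
The Courant--Fischer theorem gives $g_j\ge t_*$.
\end{proof}

The following lemma supplies the sharp constant. Its error terms do not involve $T$, which may be arbitrarily large compared with $N$.

\begin{lemma}\label{edge}
Suppose $\lambda_1=1$, (A1) holds and $N\ge(1+\epsilon)n_*$. There are $c_0=c_0(\gamma,\epsilon)\in(0,1)$ and a nonrandom $t_0$ such that, with probability $1-O(1/N)$,
$$\|G_-\|\le t_0-c_0N,\qquad \tr(t_0I-G_-)^{-1}\ge1+c_0 .$$
\end{lemma}

\begin{proof}
All sums run over $j\ge2$, and $\sum\lambda_j^2\le n_*\le N$. For $\ell>\lambda_2$ put
$$\tau(\ell)=N\ell+\sum\frac{\ell\lambda_j}{\ell-\lambda_j},\qquad\text{so that}\qquad
\tau'(\ell)=N-\sum\frac{\lambda_j^2}{(\ell-\lambda_j)^2}.$$
For $0<\nu<\gamma/8$ and $\ell\ge1-4\nu$, the last sum is at most $n_*(1-4\nu/\gamma)^{-2}$. We can therefore fix $\nu=\nu(\gamma,\epsilon)$ in this range with $\tau'\ge\nu N$ on $[1-4\nu,\infty)$. Take $t_0=\tau(1-3\nu)$ and $c_0=\nu^2/2$. Then $t_0\ge\tau(1-4\nu)+2c_0N$.

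\emph{The norm.} Let $\Lambda={\rm diag}(\lambda_2,\dots,\lambda_d)$ and $Z=(z_2,\dots,z_d)$. Then $\|G_-\|^{1/2}$ is the maximum of $x^TZy$ over $y=\Lambda^{1/2}v$ and unit vectors $x,v$. Compare this process with $\|y\|\zeta^Tx+\tilde\zeta^Ty$, where $\zeta,\tilde\zeta$ are independent standard Gaussian vectors. The increment variances of the second process exceed those of the first by
$$\|y-y'\|^2-2x^Tx'(\|y\|\|y'\|-y^Ty')\ge(\|y\|-\|y'\|)^2\ge0 .$$
Since $v^T\Lambda v+v^T(\ell I-\Lambda)v=\ell$, the Cauchy--Schwarz inequality bounds the second process by
$$\sqrt\ell\,\{\|\zeta\|^2+\tilde\zeta^T\Lambda(\ell I-\Lambda)^{-1}\tilde\zeta\}^{1/2}.$$
The Sudakov--Fernique inequality gives $E\|G_-\|^{1/2}\le\tau(\ell)^{1/2}$. As $\|G_-\|^{1/2}$ is $1$-Lipschitz in $Z$, it follows that $E\|G_-\|\le\tau(\ell)+1$.

The same bound, with $\lambda_j^2$ in place of $\lambda_j$ and $\ell=2$, gives $E\|\sum\lambda_j^2z_jz_j^T\|\le5N$. The squared gradient of $\|G_-\|$ is at most $4\|\sum\lambda_j^2z_jz_j^T\|$. So the Gaussian Poincar\'e inequality gives ${\rm Var}\|G_-\|\le20N$. The first claim follows from Chebyshev's inequality, taking $\ell=1-4\nu$.

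\emph{The trace.} Where $\|G_-\|<t_0$, let $R=(t_0I-G_-)^{-1}$, $m=\tr R$ and $q_j=z_j^TRz_j$. Define
$$\omega=\chi_1\{(t_0-\|G_-\|)/N\}\,\chi_2(m),$$
and put $\omega=0$ elsewhere. Here $\chi_1$ is $0$ below $c_0/2$ and $1$ above $c_0$, while $\chi_2$ is $1$ below $1/(1-\nu)$ and $0$ above $1/(1-2\nu)$. Both are linear in between. On the support of $\omega$ we have $\|R\|\le C/N$ and $1-\lambda_jm\ge\gamma/2$.

Let $\omega_j=\omega/(1-\lambda_jm)$. Differentiating with respect to $z_j$ gives
$${\rm div}(Rz_j)=m+\lambda_jmq_j+\lambda_jz_j^TR^2z_j,\qquad \nabla m=2\lambda_jR^2z_j .$$
The gradient of $\|G_-\|$ in $z_j$ has norm at most $2\lambda_j\|z_j\|$. Hence $\|\nabla\omega_j\|\le C\lambda_j\|z_j\|/N$. Gaussian integration by parts, applied to the field $\omega_jRz_j$, yields
$$\Big|E\,\omega\Big(q_j-\frac m{1-\lambda_jm}\Big)\Big|
=\big|E\{\omega_j\lambda_jz_j^TR^2z_j+(Rz_j)^T\nabla\omega_j\}\big|\le\frac{C\lambda_j}N .$$
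Multiply by $\lambda_j$ and sum. Since $\sum\lambda_jq_j=t_0m-N$ and $\sum\lambda_j^2\le N$, we obtain
$$|E\,\omega m\{\tau(1/m)-t_0\}|\le C .$$
On the support of $\omega$ we have $1/m\ge1-2\nu$, so
$$m\{\tau(1/m)-t_0\}\ge\nu N\{1-(1-3\nu)m\}\ge\nu^2N .$$
Thus $E\omega=O(1/N)$. If the first claim holds and $m\le1/(1-\nu)$, then $\omega=1$. Since $1/(1-\nu)\ge1+c_0$, the second claim follows.
\end{proof}

To pass to elliptical data, write $V_i=Z_i/\|Z_i\|$, where $Z_i\sim N(0,I_q)$ is independent of $\xi_i$. Then $X_i=\mu+\sigma_iW_i$, with $W_i=AZ_i$ and $\sigma_i=\xi_i/\|Z_i\|$. Let $\mathbf W$ be the matrix with rows $W_1^T,\dots,W_{n_1}^T$, and let $\Gamma=\mathbf W\mathbf W^T$.

\begin{lemma}\label{couple}
Suppose $r\ge\frac12\log^2n$. With probability $1-o(1)$, the $Y_i$ are well defined and there are $N\times n_1$ matrices $Q,B$ such that:
\begin{itemize}
\item[(a)] $QQ^T=I$, $\|B-Q\|\le C\eta$, and $T\sum_iY_iY_i^T=\mathbf W^TB^TB\mathbf W$;
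\item[(b)] $G=Q\Gamma Q^T$ satisfies the conclusions of Lemmas \ref{gram} and \ref{valid};
\item[(c)] $\hat G=B\Gamma B^T$ has eigenvalues $Th_1,\dots,Th_N$, and $\|\hat G-G\|\le C\eta\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the $\xi_i$. For each possible pair $\{a,a'\}$, fix a matrix whose rows are an orthonormal basis of
$$\Big\{x\in\mathbb R^{n_1}:x_a=x_{a'}=0,\ \sum_ix_i/\xi_i=0\Big\}.$$
Its product with $\mathbf W$ has independent $N(0,\Sigma)$ rows. Let $Q$ be the matrix belonging to the selected pair. A union bound over at most $n^2$ pairs gives (b).

Put $\kappa=\|\Gamma/T-I\|_{\max}$. Apply Lemma \ref{gram} to $\Gamma$ and use $F/T\le r^{-1/2}$. This gives
$$\kappa\le C\eta,\qquad \kappa T\le C\eta\Delta,\qquad \|\Gamma-TI\|\le C\Delta .$$
Since $q\ge r$, (F1) also gives $\|Z_i\|^2=q\{1+O(\eta)\}$ for all $i$.

For $i\ne l$, the ratio of $\|X_i-X_l\|^2$ to $T(\sigma_i^2+\sigma_l^2)$ is within $2\kappa$ of one. Label the closest pair so that $\sigma_a\le\sigma_{a'}$, and compare it with the pair $\{a,i\}$. This gives $(1-6\kappa)\sigma_{a'}^2\le(1+2\kappa)\sigma_i^2$. So $\sigma_a,\sigma_{a'}\le2\sigma_i$ for all $i\ne a,a'$. Expanding \eqref{Y} now shows that $|\hat\rho_i^2/(T\sigma_i^2)-1|\le9\kappa$.

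Let $D$ be diagonal, with entries $\sqrt T\sigma_i/\hat\rho_i$ for $i\ne a,a'$ and entries $1$ at $a,a'$. Then $\|D-I\|\le C\kappa$. The unit vectors proportional to $(1/\hat\rho_i)_{i\ne a,a'}$ and $(1/\xi_i)_{i\ne a,a'}$ differ by $O(\eta)$. Rotating one into the other in their common plane turns $Q$ into a matrix $\hat Q$ with $\|\hat Q-Q\|\le C\eta$. The rows of $\hat Q$ are an orthonormal basis of the space above with $\hat\rho_i$ in place of $\xi_i$.

The matrix with rows $Y_i^T$ is obtained from the matrix with rows $X_i^T/\hat\rho_i$ by projecting each column orthogonally to $(1/\hat\rho_i)_i$. This projection removes $\mu$ exactly. Hence (a) holds with $B=\hat QD$, and it identifies the eigenvalues of $\hat G$. Finally,
$$\hat G-G=T\hat Q(D^2-I)\hat Q^T+B(\Gamma-TI)B^T-Q(\Gamma-TI)Q^T$$
has norm at most $C\kappa T+C\eta\Delta\le C\eta\Delta$.
\end{proof}

The last lemma is a version of the truncation step in Yuan and Zhang (2013).

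\begin{lemma}\label{trunc}
Let $u$ be an $s$-sparse unit vector, and let $y\perp u$ satisfy $\|y\|_{(2k)}\le x$. Put $\varsigma=\sqrt{s/(k-s)}$ if $s<k<d$, and $\varsigma=0$ if $k=d$. If $\varsigma x<1$, then
$$\tan\angle\{\TRC_k(u+y),u\}\le\frac{(1+\varsigma)x}{1-\varsigma x}.$$
\end{lemma}

\begin{proof}
The case $k=d$ is immediate. Otherwise, let $J$ be the union of the retained indices and the support of $u$. Let $y_J$ equal $y$ on $J$ and zero elsewhere, so that $y_J\perp u$ and $\|y_J\|\le x$. The truncated vector is $u+y_J-y'$, where $y'$ consists of at most $s$ discarded entries. At least $k-s$ retained entries lie outside the support of $u$. They are entries of $y_J$, and each is at least as large in magnitude as every discarded entry. Hence $\|y'\|\le\varsigma x$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Work on the event of Lemma \ref{couple}. Then $|Th_i-g_i|\le C\eta\Delta$ and $T\hat\Delta\asymp\Delta$. Put
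$$t=T(h_2+\delta\hat\Delta),\qquad \hat m=\sum_{i=2}^N\frac1{t-Th_i},\qquad\text{so that}\qquad \bar\lambda=\frac{1+\delta}{T\hat m}.$$
For $i\ge2$ we have $\delta\Delta/C\le t-Th_i\le C\Delta$. It follows that $t-g_i=(t-Th_i)\{1+O(\eta/\delta)\}>0$, and that each term of $\hat m$ is at most $C\hat m/(\delta N)$. So the braces in \eqref{key}, for $j=2$, equal
$$\hat m\Big\{1+O(\eta/\delta)+O\big(\delta^{-1}\sqrt{\log N/N}\big)\Big\}=\hat m\{1+o(\delta)\}.$$
By \eqref{key}, Lemma \ref{sign} and $1/r=o(\delta)$,
$$\lambda_2(S)\le\frac{\lambda_2}{T(1-2/r)}\le\frac{1+o(\delta)}{T\hat m}\le\bar\lambda .$$

Now assume (A1) and (A2), and scale $\Sigma$ so that $\lambda_1=1$. Then $F^2\le1+n_*$, so $\Delta\asymp n$. Write $\Gamma=\Gamma_-+zz^T$ with $z=\mathbf Wu_1$, and let $f_i=\lambda_i(\Gamma_-)$. Lemma \ref{edge} applies to $\Gamma_-$, because $n_1\ge(1+\epsilon)n_*$. Interlacing gives $g_2\le f_1\le t_0-c_0n_1$ and $g_i\ge f_{i+3}$. Therefore
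\begin{equation}\label{super}
\sum_{i=4}^N\frac1{t_0-g_i}\ge\sum_{i=7}^{n_1}\frac1{t_0-f_i}\ge1+c_0-o(1).
\end{equation}
Since $t=g_2+O(\delta n)\le t_0$, we get $\hat m\ge1+c_0-o(1)$. Lemma \ref{sign} gives $T\lambda_1(S)\to1$. Hence $\bar\lambda\le(1-c_0/2)\lambda_1(S)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Since $E\|\hat S-S\|_F^2\le1/M$, we may work on the event $\|\hat S-S\|\le M^{-1/2}\log n$, which has probability $1-o(1)$.

\emph{The ball of Step 1.} For any leading unit eigenvector $v$ of $S$,
$$\{\lambda_1(\hat S)-\lambda_2(\hat S)\}\sa(v,u_1(\hat S))\le\|\hat Sv-\lambda_1(\hat S)v\|\le2\|\hat S-S\| .$$
So this ball contains $v$. If Step 1 is used, then $1/r\ge\lambda_1(S)>\frac12\log^{-2}n$. Under (A1), Lemma \ref{sign} then gives $\lambda_1(S)-\lambda_2(S)\ge\gamma/(6\log^2n)$. Thus $\sa(\hat w,u_1)\le\hat R\le C\iota_n$.

If Step 1 is not used, then $(r+2)^{-1}\le\{1+o(1)\}\log^{-2}n$. It therefore suffices to study the ball of Step 2 when $r\ge\frac12\log^2n$.

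\emph{Coverage in Step 2.} Condition on $w$ and put $f=\|PSP\|_F$. We have $E\hat\theta=\theta$ and $E\hat f^2=f^2$. Lemma \ref{sign} and Minkowski's inequality give
$$E(w^TU)^4\le4\theta^2,\qquad E(U_1^TPU_1')^4\le4E(U^TPSPU)^2\le16f^4 .$$
So, with probability $1-o(1)$, $|\hat\theta-\theta|\le\delta\theta$ and $|\hat f-f|\le\delta f$.

The vectors $\hat b,\hat b'$ are independent with mean $b$. By Lemma \ref{sign} and the Cauchy--Schwarz inequality, their covariance matrix $\Omega$ satisfies $\Omega\preceq4\theta PSP/M$. With $\Xi=4\theta f/M$,
$${\rm Var}(\hat b^T\hat b')=2b^T\Omega b+\tr\Omega^2\le2\|b\|^2\Xi+\Xi^2 .$$
By Chebyshev's inequality, for $x\in(0,1)$, with probability at least $1-x$,
\begin{equation}\label{cheb}
\big|\hat b^T\hat b'-\|b\|^2\big|\le\|b\|^2/2+2\Xi/x .
\end{equation}
Taking $x=\alpha/2$ gives $\|b\|^2\le2\hat b^T\hat b'+32\theta f/(\alpha M)$. So the numerator of $\hat R$ is at least $\|b\|$. By Theorem \ref{th1}, its denominator is at most $\{\theta-\lambda_2(S)\}_+$.

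If $\hat R=1$, coverage is trivial. If $\hat R<1$, then $\theta>\lambda_2(S)$, so the leading eigenvalue is simple and \eqref{res} gives coverage. The total failure probability is at most $\alpha/2+o(1)$, which proves (i).

\emph{The radius in Step 2.} Let $e_w=\sa(w,u_1)$, and let $c$ be the constant of Theorem \ref{th1}. We may assume $e_w^2\le c/4$, since $\hat R\le1$. We have $\theta\ge\lambda_1(S)(1-e_w^2)$, so the denominator of $\hat R$ is at least $c\lambda_1(S)/2$. Moreover,
$$\|b\|\le\|Sw-\lambda_1(S)w\|\le\lambda_1(S)e_w,$$
and, by Lemma \ref{sign},
$$f\le\lambda_1(S)e_w^2+\Big\{\sum_{j\ge2}\lambda_j(S)^2\Big\}^{1/2}\le\lambda_1(S)(e_w^2+2\sqrt{n_*}).$$
Using \eqref{cheb} with $x=\beta/2$ gives $\hat R^2\le C(e_w^2+\sqrt{n_*}/n)$, where $C$ now also depends on $\alpha$ and $\beta$. This proves (ii). \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Keep $\mu$ and the law of $\sigma$ fixed. Any procedure is then a randomized function of the Gaussian vectors $W_i$, so we may suppose that these are observed. Scale so that $\lambda_1=1$. Sums run over $2\le j\le q$, and the $\varepsilon_j$ are independent random signs.

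Let $P_0$ be the law of the sample under $\Sigma$. Suppose another law $P_1$ is the sum of a measure with $P_0$-density $\mathcal L$ and a measure of mass at most $p$. By the Cauchy--Schwarz inequality, every event $\mathcal B$ satisfies
\begin{equation}\label{cs}
P_0(\mathcal B)\ge\{P_1(\mathcal B)-p\}_+^2/E_0\mathcal L^2 .
\end{equation}

(i) By continuity there is $\ell>1$ such that $a_j=\lambda_j/(\ell-\lambda_j)$ satisfies
$$n_\ell:=\sum a_j^2=(1-\epsilon/4)n_* .$$
Put
$$x_j=\varepsilon_j\sqrt{a_j/n_\ell},\qquad y=\sum\sqrt{\lambda_j}\,x_ju_j,\qquad \Sigma_x=\Sigma+yy^T .$$
Then $y^T(\ell I-\Sigma)^{-1}y=1$. So $\ell$ is an eigenvalue of $\Sigma_x$, with unit eigenvector $v_x\propto(\ell I-\Sigma)^{-1}y$, which is orthogonal to $u_1$. By interlacing, all other eigenvalues are at most $1$. Let $P_1$ be the mixture over $x$ of the sample laws under $\Sigma_x$. Let $\mathcal B$ be the event that $\mathcal C$ contains a vector orthogonal to $u_1$. Honesty gives $P_1(\mathcal B)\ge1-\alpha$.

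Consider the matrix of standardized coordinates $u_j^TW_i/\sqrt{\lambda_j}$, $j\ge2$. Under $P_0$ it is a standard Gaussian matrix $Z$. Under $P_1$ it is $Z+\zeta x^T$, with an independent $\zeta\sim N(0,I_n)$. The coordinates along $u_1$ are independent of it and have the same law in both cases.

Let $\mathcal L$ be the density of the part of $P_1$ on which $\|\zeta\|^2\le n':=(1+\epsilon/4)n$. By Chebyshev's inequality, the remaining mass is at most $32/(\epsilon^2n)$. Let $(\zeta',x')$ be an independent copy of $(\zeta,x)$. Using $\cosh t\le e^{t^2/2}$ and $\sum x_j^4=1/n_\ell$, and then integrating over $\zeta'$,
\begin{align*}
E_0\mathcal L^2&\le E\,\mathbb I(\|\zeta\|^2\le n')\exp\{(\zeta^T\zeta')(x^Tx')\}\\
&\le E\,\mathbb I(\|\zeta\|^2\le n')\exp\{(\zeta^T\zeta')^2/(2n_\ell)\}\le(1-n'/n_\ell)^{-1/2}.
\end{align*}
Since $n'/n_\ell\le(1+\epsilon/4)(1-\epsilon)/(1-\epsilon/4)\le1-\epsilon/2$, the claim follows from \eqref{cs}.

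(ii) Let $\Sigma_-=\Sigma-u_1u_1^T$ and $F_-=\|\Sigma_-\|_F$. By (A1), $F_-\ge\gamma\sqrt{n_*}$. This time put
$$x_j=\varepsilon_j\sqrt{\lambda_j/(2nF_-)},\qquad y=\sum\sqrt{\lambda_j}\,x_ju_j,\qquad \Sigma_x=\Sigma_-+(u_1+y)(u_1+y)^T .$$
The top eigenvalue $\ell$ of $\Sigma_x$ is at least $1$, and its eigenvector is proportional to $u_1+\ell(\ell I-\Sigma_-)^{-1}y$. The squared tangent of its angle with $u_1$ is at least $\|y\|^2=F_-/(2n)$. So the squared sine is at least $\frac14\min(1,F_-/n)$. Under the mixture $P_1$, honesty puts such a vector in $\mathcal C$ with probability at least $1-\alpha$.

The standardized coordinates are again $Z+\zeta x^T$, but now $\zeta=(u_1^TW_i)_i$ is observed. Restrict to $\|\zeta\|^2\le2n$, which loses mass at most $2/n$. Since $\sum x_j^4=1/(4n^2)$,
$$E_0\mathcal L^2=E\,\mathbb I(\|\zeta\|^2\le2n)\exp(\|\zeta\|^2x^Tx')\le e^{1/2}<2 .$$
The claim follows from \eqref{cs}. \hfill$\Box$

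\subsection{Proof of Theorem \ref{th4}}

If $r<\frac12\log^2n$, Step 1 of Algorithm 1 is used with probability $1-o(1)$, and the bound was shown in the proof of Theorem \ref{th2}. So assume $r\ge\frac12\log^2n$. Scale so that $\lambda_1=1$, and write $u=u_1$ and $\Pi=I-uu^T$.

\emph{The start.} We use the notation and events of the proof of Theorem \ref{th1}. If $g_1\le t_0-c_0n_1/2$, then \eqref{key} with $j=1$ and $t=t_0$ contradicts \eqref{super}. Hence $g_1\ge f_1+c_0n_1/2$. Let $\hat y$ be a leading unit eigenvector of $\hat G$. By Lemma \ref{couple}(c),
$$g_1-C\eta n\le\hat y^TG\hat y\le f_1+(z^TQ^T\hat y)^2 .$$
Put $p=B^T\hat y$. Since $\|B-Q\|\le C\eta$, and $\|z\|\le2\sqrt n$ with probability $1-o(1)$, we get $\|p\|\le2$ and $|z^Tp|\ge\sqrt n/C$.

By Lemma \ref{couple}(a), $u_1(\sum_iY_iY_i^T)$ is proportional to
$$\mathbf W^Tp=(z^Tp)u+\Pi\mathbf W^Tp .$$
Apply (F3) to the vectors $\Pi W_i$, using $L\le n$. With probability $1-o(1)$, every submatrix of $\mathbf W\Pi$ with at most $2k$ columns has norm at most $C\sqrt n$. Thus the eigenvector is proportional to $u+y$, where $y\perp u$ and $\|y\|_{(2k)}\le K$ for a constant $K\ge1$. If $C_1$ is large, Lemma \ref{trunc} gives $\tan\angle(v^{(0)},u)\le4K$.

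\emph{The noise.} Write $U_i''=\tilde W_i/\|\tilde W_i\|$ with independent $\tilde W_i\sim N(0,\Sigma)$. Then $T\hat S=M^{-1}\sum_id_i\tilde W_i\tilde W_i^T$, where $d_i=T/\|\tilde W_i\|^2$. By Lemma \ref{gram}, $\max_i|d_i-1|\le C\eta$ with probability $1-o(1)$. Together with (F3), this gives
$$e_0:=\|T\hat S-\Sigma\|_{2,4k}\le C\sqrt{c_1}+o(1).$$

Let $e_1=\|\Pi T\hat Su\|_{(2k)}$, so that $e_1\le e_0$. We need a finer bound on $e_1$. Condition on the $|u^T\tilde W_i|$ and the $\Pi\tilde W_i$. The $d_i$ are then fixed, and the signs of the $u^T\tilde W_i$ are independent and symmetric. The contraction inequality and (F2) give
$$E\,e_1\mathbb I(\max_id_i\le2)\le\frac2M\,E\Big\|\sum_i(u^T\tilde W_i)\Pi\tilde W_i\Big\|_{(2k)}\le\frac2{\sqrt M}\,E\|\Pi W\|_{(2k)}\le C\sqrt{\frac{\lambda_2L}n}.$$
By Markov's inequality, $e_1\le C\beta^{-1}\sqrt{\lambda_2L/n}$ with probability at least $1-\beta/4-o(1)$.

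\emph{The iteration.} Suppose a $k$-sparse iterate is proportional to $u+y$, with $y\perp u$ and $\|y\|=x\le4K$. Then
$$u^TT\hat S(u+y)\ge1-e_0(1+x),\qquad \|\Pi T\hat S(u+y)\|_{(2k)}\le e_1+(1-\gamma+e_0)x .$$
Choose $C_1$ large and $c_1$ small, so that $\varsigma$ and $e_0$ are small in terms of $K$ and $\gamma$. By Lemma \ref{trunc}, the tangent of the angle between the next iterate and $u$ is at most $(1-\gamma/2)x+2e_1$, which is at most $4K$. By induction,
$$\sa(w,u)\le4K(1-\gamma/2)^{\log^2(nd)}+4e_1/\gamma\le(nd)^{-1}+4e_1/\gamma .$$
Finally, $\sqrt{n_*}\ge(r-1)/\sqrt d\ge d^{-1/2}$, so $(nd)^{-1}\le n_*^{1/4}/\sqrt n$. Theorem \ref{th2}(ii), with $\beta/2$ in place of $\beta$, completes the proof. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

(i) We have $k\log(ed/k)=o(n)$, so Theorem \ref{th4} gives $\hat R+\sa(\hat w,u_1)\to0$ in probability. This quantity bounds both $\sup_{v\in\hat{\mathcal C}}\sa(v,u_1)$ and $\dist_s(\hat w)+\hat R$. So the set shrinks and the power tends to one. Under $H_0$, coverage and the triangle inequality give $\dist_s(\hat w)+\hat R\ge\varrho$. The level therefore follows from Theorem \ref{th2}(i).

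(ii) Fix $\epsilon$ such that $n\le(1-\epsilon)n_*$ eventually. The first claim is Theorem \ref{th3}(i). For the second, consider the eigenvector $v_x$ in the proof of that result. Its coordinates in the basis $(u_j)$ have independent symmetric signs, and their squares are proportional to $a_j^2/(\ell-\lambda_j)$. Since $\gamma\ell\le\ell-\lambda_j\le\ell$, each square is at most $1/(\gamma^3n_\ell)\le1/(\gamma^3n)$. By (F2),
$$E\|v_x\|_{(s)}\le C\sqrt{s\log(ed/s)/n}\to0 .$$
So the law with scatter matrix $\Sigma_x$ belongs to $H_0$ with probability $1-o(1)$ over $x$. A level $\alpha$ test therefore fails to reject with $P_1$-probability at least $1-\alpha-o(1)$. By \eqref{cs}, it fails to reject with $P_0$-probability at least $\sqrt{\epsilon/2}\,(1-\alpha)^2-o(1)$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bai, Z. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. {\em Random Matrices: Theory and Applications}, 1:1150011.
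\item Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\em Journal of Multivariate Analysis}, 106:167--177.
\item Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Annals of Probability}, 33:1643--1697.
\item Bao, Z., Ding, X., Wang, J., and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. {\em Annals of Statistics}, 50:1144--1169.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\em Advances in Mathematics}, 227:494--521.
\item Birnbaum, A., Johnstone, I. M., Nadler, B., and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. {\em Annals of Statistics}, 41:1055--1084.
\item D\"urre, A., Tyler, D. E., and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. {\em Statistics and Probability Letters}, 111:80--85.
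\item Feng, L., Liu, B., and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. {\em Journal of Business \& Economic Statistics}, 39:807--815.
\item Han, F. and Liu, H. (2018). ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. {\em Journal of the American Statistical Association}, 113:252--268.
\item Jankov\'a, J. and van de Geer, S. (2021). De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. {\em IEEE Transactions on Information Theory}, 67:2507--2527.
\item Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. {\em Journal of the American Statistical Association}, 104:682--693.
\item Koltchinskii, V. and Lounici, K. (2017). New asymptotic results in principal component analysis. {\em Sankhy\=a A}, 79:254--297.
\item Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
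\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Annals of Statistics}, 28:1302--1338.
\item Marden, J. (1999). Some robust estimates of principal components. {\em Statistics and Probability Letters}, 43:349--359.
\item Naumov, A., Spokoiny, V., and Ulyanov, V. (2019). Bootstrap confidence sets for spectral projectors of sample covariance. {\em Probability Theory and Related Fields}, 174:1091--1132.
\item Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. {\em Annals of Statistics}, 41:2852--2876.
\item Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\em Annals of Statistics}, 41:1204--1231.
\item Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. {\em Annals of Statistics}, 46:2416--2451.
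\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\em Annals of Statistics}, 34:229--253.
\item Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.
\item Vu, V. Q., Cho, J., Lei, J., and Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. {\em Advances in Neural Information Processing Systems}, 26:2670--2678.
\item Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. {\em Proceedings of AISTATS}, 22:1278--1286.
\item Wang, T., Berthet, Q., and Samworth, R. J. (2016). Statistical and computational trade-offs in estimation of sparse principal components. {\em Annals of Statistics}, 44:1896--1930.
\item Wang, Z., Yang, Q., and Han, X. (2026). Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538.
\item Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. {\em Journal of Multivariate Analysis}, 122:334--354.
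\item Yuan, X. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. {\em Journal of Machine Learning Research}, 14:899--925.
\item Zhao, P., Wang, H., and Feng, L. (2024). Spatial sign based principal component analysis for high dimensional data. arXiv:2409.13267.
\end{list}

\end{document}
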